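# The Price of an Unknown Metric in Online Decision Making with Generative Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the create-to-reuse problem of Xu, Jain, Wilder and Singh (2025), an agent serves each context in $\mathbb R^d$ by paying for a new action or by reusing an old one. Reuse incurs a quadratic loss whose matrix $W$ is observed only through noise. The known regret rate $T^{d/(d+2)}$ can be reached without reading any feedback, so it does not reveal what it costs to learn $W$. We determine this cost, up to logarithmic factors, in every fixed dimension. It is an explicit function $\Psi$ of the spectrum of $W$ and of the offline optimum $OPT$. We give an algorithm that knows neither quantity and has expected loss at most $60\,\mathbb E[OPT]+O(\Psi\log^2T)$, and we prove matching lower bounds. For rank-one losses the optimum is $O(T^{1/3})$, yet the minimax regret is $\tilde\Theta(T^{d/(2d+1)})$; the previous bound was $\tilde O(\sqrt T)$. As a function of $OPT$ alone, the price of learning passes through five phases when $d\ge3$.

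## 1 Introduction

An agent that can generate actions must decide when two contexts are alike enough to share one. Xu et al. (2025) model this with an unknown quadratic mismatch loss and prove regret $O(T^{d/(d+2)})$, up to logarithms. A fixed Euclidean grid with one action per cell attains the same rate and learns nothing. Learning pays off when the loss is insensitive to many of the differences between contexts, so that a much smaller library would do. Two scenarios illustrate this.

**Example 1.1 (One attribute matters).** A health assistant stores vetted answers. Whether an answer transfers to a new question may depend mostly on one attribute, such as the stage of a pregnancy, which is an unknown linear function $\theta^\top x$ of the embedding. Xu et al. fit this rank-one model in their maternal health experiment. An agent that knows $\theta$ pays $O(T^{1/3})$ in total.

**Example 1.2 (Few user types matter).** An advertiser can distinguish many user segments, although a few well-chosen designs would satisfy all of them. It does not know which segments can share a design.

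In both cases a good library has tiny mismatch losses, and the noise hides them. This leads to our question: *when a cheap library exists, how much must an agent pay because it does not know the metric?*

**Problem Formulation (preview).** In round $t$ the agent sees $x_t$. It either (a) pays $1$ to add $x_t$ to its library, or (b) picks a stored key $f$, pays $(x_t-f)^\top W(x_t-f)$, and observes that loss with noise.

The best previous answer follows from Lemmas B.3 and B.8 of Xu et al., which bound the expected total loss by $60\,\mathbb E[OPT]+\tilde O(\sqrt T)$. Their lower-bound argument does not use ignorance of $W$. It was therefore unknown whether any additive term is needed.

**Summary of Contributions.**

1. **Upper bound.** We replace $\sqrt T$ by an explicit function $\Psi\le\sqrt T$ of the spectrum and the optimum, keeping the factor $60$. The improvement is polynomial whenever the optimum is polynomially smaller than $\sqrt T$.
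2. **Lower bound.** A loss of order $\Psi$ is unavoidable even for an agent that is given the context distribution and bounds on the spectrum and the optimum. The one exception is a range where $\Psi$ takes its minimum value. There, improving on one instance forces a loss on another.
3. **The rank-one model.** The minimax regret in Example 1.1 is $\tilde\Theta(T^{d/(2d+1)})$ for every context distribution with bounded density.
4. **A phase diagram.** We give the price of learning as a function of the optimum alone. In particular, the best additive term valid for all instances is $\tilde\Theta(T^{2/5})$ for $d=2$ and $\tilde\Theta(\sqrt T)$ for $d\ge3$.

**Technical Novelty.** Our algorithm *probes* a key, possibly a distant one, when its information per unit cost exceeds a threshold inversely proportional to the library size. Otherwise it acts pessimistically. The cost of probing is then a small fraction of the cost of creation. Moreover, a key is created only when no earlier key is worth probing, which constrains every pair of keys in the library. A packing lemma turns these pairwise constraints into a bound on the library size, with no regularity assumption on the contexts.

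A heuristic explains the exponents. Detecting a loss of size $\epsilon$ takes $\epsilon^{-2}$ trials and costs $1/\epsilon$, so a budget $B$ resolves losses down to $1/B$. Staying within that budget requires losses of $B/T$ per round. Each unresolved direction must therefore be cut into $\sqrt T/B$ slices. For rank one this gives $B=\sqrt{T/B}\,(\sqrt T/B)^{d-1}$, that is, $B=T^{d/(2d+1)}$.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm and Section 5 states the guarantees. Complete proofs are in the Appendix.

## 2 Related Works

**Generative Action Sets.** The model, the regression features, and the rule of creating with probability equal to an upper confidence bound are due to Xu et al. (2025). Their doubly-optimistic algorithm selects keys by lower confidence bounds. Proposition 5.9 shows that this choice can itself cost $\sqrt T$. Related work on semantic caching maintains a cache of fixed capacity while learning arrival rates and serving costs (Liu et al., 2025; Atalar et al., 2026a). Atalar et al. (2026b) also learn the risk of reuse in conversations.

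**Online Facility Location.** For a known metric, Meyerson (2001) obtained a constant competitive ratio in random order. Kaplan et al. (2023) and Huang and Jiang (2026) improved the constant, and Fotakis (2008) settled adversarial order. Our Lemma A.3 adapts Meyerson's division into good and bad points. Our lower bounds show that an unknown metric can force a ratio polynomial in $T$.

**Bandits and Information.** We use the confidence sets and rare updates of Abbasi-Yadkori et al. (2011). Weighing information against cost is the idea of information-directed sampling (Russo and Van Roy, 2014), and querying when a confidence interval is wide is standard in selective sampling (Cesa-Bianchi et al., 2009). Lattimore and Szepesvári (2017) showed that optimism can be suboptimal in linear bandits. Our lower bounds use a change of measure at a stopping time, as in Kaufmann et al. (2016).

**Learning Quadratic Forms and Metrics.** Unknown quadratic forms appear in bandit phase retrieval and PCA (Lattimore and Hao, 2021; Blanchard et al., 2026), in fairness constraints (Gillen et al., 2018), and in control with switching costs (Bhuyan et al., 2026). Kuzborskij and Cesa-Bianchi (2017) obtain spectrum-dependent regression rates from ellipsoid packings. None of these problems charges for covering the context space.

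## 3 Problem Setup

For a symmetric matrix $A$, write $A(v)=v^\top Av$. Let $W(x,S)=\min_{f\in S}W(x-f)$, with $W(x,\emptyset)=\infty$. We identify each action with the context, or *key*, for which it was generated.

> Start with $S_1=\emptyset$. For $t=1,\dots,T$, observe $x_t\in\mathbb R^d$ and do one of the following.
>
> 1. **Create.** Pay $1$ and add $x_t$ to $S_t$ to form $S_{t+1}$.
> 2. **Reuse.** Choose $f_t\in S_t$, pay $W(x_t-f_t)$, observe $l_t=W(x_t-f_t)+\xi_t$, and set $S_{t+1}=S_t$.

Keys are counted with multiplicity. This is the protocol of Xu et al., with unit creation cost and an empty initial library. The horizon $T\ge64$ is known, and $d\ge2$.

**Assumption 3.1 (Quadratic loss).** The unknown matrix satisfies $0\preceq W\preceq I$.

**Goal of Algorithm Design.** We want a single algorithm whose total loss is small whenever the instance permits it. Unless stated otherwise, $O$, $\Omega$ and $C$ stand for constants depending only on $d$. A tilde also hides powers of $\log T$.

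## 4 Algorithm

Let $\phi(v)=\mathrm{Vec}(vv^\top)$, so that $W(v)=\phi(v)^\top\mathrm{Vec}(W)$. Set
$$\Lambda=d^2\log(1+16T),\qquad \alpha=1+\sqrt d+\sqrt{\Lambda+2\log T},\qquad \Gamma=4800\,\alpha^2\Lambda .$$

> **Algorithm 1: Probe-or-Cover.** Set $\Sigma_0=I_{d^2}$ and $b_0=0$. For $t=1,\dots,T$:
>
> 1. If $t=1$ or $\det\Sigma_{t-1}>2\det\bar\Sigma$, begin a new *epoch*. Set $\bar\Sigma=\Sigma_{t-1}$ and
> $$\mathcal C=\{A:\ 0\preceq A\preceq I,\ \|\mathrm{Vec}(A)-\bar\Sigma^{-1}b_{t-1}\|_{\bar\Sigma}\le\alpha\}.$$
> If this set is empty, use $\mathcal C=\{0\}$.
> 2. Define $U_t(v)=\max_{A\in\mathcal C}A(v)$ and $L_t(v)=\min_{A\in\mathcal C}A(v)$. Observe $x_t$.
> 3. **Probe.** If some $f\in S_t$ satisfies
> $$\big(U_t(x_t-f)-L_t(x_t-f)\big)^2>\frac{\Gamma}{|S_t|}\,U_t(x_t-f),\tag{1}$$
> reuse such a key.
> 4. **Cover.** Otherwise, let $u_t=\min_{f\in S_t}U_t(x_t-f)$, with $u_1=\infty$. Create with probability $\min\{1,u_t\}$. If no creation occurs, reuse a minimizing key.
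> 5. Set $\Sigma_t=\Sigma_{t-1}+\phi_t\phi_t^\top$ and $b_t=b_{t-1}+l_t\phi_t$. Here $\phi_t=\phi(x_t-f_t)$ after a reuse, and $\phi_t=0$, $l_t=0$ after a creation.

Two features of the design drive the analysis.

(i) **The library sets the exploration budget.** A large library shows that covering is expensive, and (1) then permits more probing. No estimate of the rank or the optimum is needed.

(ii) **The upper confidence bound is a squared seminorm.** This holds because every matrix in $\mathcal C$ is positive semidefinite. It is what allows a packing argument.

**Computational Complexity.** Round $t$ solves at most $2|S_t|$ semidefinite programs, each in one $d\times d$ matrix variable. We assume that their values are computed exactly.

## 5 Theoretical Analysis

We define the benchmarks and the rate function, and then state the upper bound, the lower bound and their consequences.

### 5.1 Definitions and Assumptions

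**Definition 5.1 (Optima and regret).** Let
$$OPT_o=\min_{S\subset\mathbb R^d}\Big(|S|+\sum_tW(x_t,S)\Big),\qquad ALG=|S_{T+1}|+\sum_{t\text{ reuse}}W(x_t-f_t).$$
Let $OPT_h$ be the least total loss attainable within the protocol when $W$ and all contexts are known in advance. Then $1\le OPT_o\le OPT_h\le ALG$. The regret is $REG=\mathbb E[ALG-OPT_h]$.

We charge the key that is actually deployed, as the protocol and proofs of Xu et al. do. Their displayed formula for $ALG$ charges the nearest key instead. Our upper bounds also cover that smaller quantity, while Theorems 5.6 and 5.7 bound the deployed loss from below.

**Assumption 5.2 (Contexts).** The contexts are i.i.d. from an arbitrary distribution $P$ on the unit ball.

**Assumption 5.3 (Noise).** The $\xi_t$ are i.i.d., centered, $1$-subGaussian, and independent of the contexts. Lower bounds use standard Gaussian noise.

**Definition 5.4 (Price of learning).** For $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and $K\ge1$, let
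$$\psi_r=\min\Big\{\big(K\,T^{\frac{d-r}2}\big)^{\frac1{d-r+1}},\ \big(\lambda_1\cdots\lambda_r\,T^d\big)^{\frac1{2d-r+2}}\Big\},\qquad 
\Psi(\lambda,K)=\min\Big\{\sqrt T,\ \max_{0\le r<d}\psi_r\Big\}.$$

Empty products equal $1$, so $\psi_0=T^{d/(2d+2)}$ always. The function $\Psi$ is nondecreasing in each argument, and $\Psi(\lambda,aK)\le a\Psi(\lambda,K)$ for $a\ge1$.

The proofs use an equivalent description. For a budget $B>0$, put
$$n=\frac{\sqrt T}B,\qquad \ell_i=\sqrt{\frac{\lambda_iT}B},\qquad H_r(B)=\min\{K,\ell_1\cdots\ell_r\}\,n^{d-r}.\tag{2}$$
One can read $H_r(B)$ as the number of keys needed when $r$ directions are resolved. Solving for $B$ in each entry of the minimum shows that
$$H_r(B)-B\ \text{ has the same sign as }\ \psi_r-B.\tag{3}$$

### 5.2 Regret Bounds

**Theorem 5.5 (Upper bound).** *Let $\lambda$ be the spectrum of $W$ and let $K=\mathbb E[OPT_o]$. Algorithm 1 satisfies*
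$$\mathbb E[ALG]\le60K+O\big(\Psi(\lambda,K)\log^2T\big).$$
*The additive term can also be replaced by an absolute constant times $d^2\sqrt T\log T$. For an arbitrary context sequence in the unit ball, fixed in advance, both bounds hold with $60$ replaced by $O(\log T)$.*

*Proof Sketch.*

1. (Lemma A.2) Probing costs at most $1\%$ of creation.
2. (Lemma A.3) The true distances to the library, truncated at $1$, sum to $O(OPT_o)$ plus a multiple of the probing cost.
3. (Lemmas A.4 and A.5) The keys that these distances do not account for form a constrained packing, of expected size $\tilde O(\Psi)$.

The full proof is in Appendices A.1–A.4. ∎

**Theorem 5.6 (Lower bound).**

*(a) Suppose $K\ge T^{1/(2d+2)}$ and $\lambda_1\ge T^{-d/(2d+2)}$. There are a distribution $P$ and at most $d+1$ matrices with the following properties. Each matrix has $i$-th eigenvalue at most $\lambda_i$ for all $i$, and has $OPT_h\le K$ surely. Every algorithm has $\mathbb E[ALG]=\Omega(\Psi(\lambda,K))$ under one of them.*

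*(b) For all other $(\lambda,K)$ we have $\Psi=\psi_0$. If an algorithm has $\mathbb E[ALG]\le\psi_0/\gamma$ whenever $W=0$, where $1\le\gamma\le\psi_0$, then it has $\mathbb E[ALG]=\Omega(\gamma^{1/d}\psi_0)$ on an instance with $OPT_h\le6T^{1/(2d+2)}$.*

Algorithm 1 pays $\tilde O(\psi_0)$ on the instance in (b). So any polynomial gain over it at $W=0$ causes a polynomial loss elsewhere. Part (a) cannot hold without restriction, since an agent told that $W=0$ pays $1$.

When $\Psi$ exceeds a large multiple of $K$, part (a) is a regret lower bound. Otherwise Theorem 5.5 gives loss $\tilde O(K)$, and learning is essentially free.

**Theorem 5.7 (Rank one).** *If $W=\theta\theta^\top$, then $OPT_h\le6T^{1/3}$ and Algorithm 1 has $REG=O(T^{d/(2d+1)}\log^2T)$. Conversely, fix any $P$ with bounded density. For all large $T$, every algorithm has $REG=\Omega(T^{d/(2d+1)})$ for some unit vector $\theta$. The last constant also depends on the density bound.*

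**Corollary 5.8 (Phase diagram).** *Let $\Phi(K)=\Psi((1,\dots,1),K)$. For $d\ge3$ it is given by the table below. For $d=2$ the third row extends to all larger $K$.*

| Range of $K$ | $\Phi(K)$ |
|---|---|
| $1\le K\le T^{1/(2d+2)}$ | $T^{d/(2d+2)}$ |
| $T^{1/(2d+2)}\le K\le T^{(d+1)/(4d+2)}$ | $K^{1/d}\,T^{(d-1)/(2d)}$ |
| $T^{(d+1)/(4d+2)}\le K\le T^{(d+2)/(4d+2)}$ | $T^{d/(2d+1)}$ |
| $T^{(d+2)/(4d+2)}\le K\le\sqrt T$ | $K^{1/(d-1)}\,T^{(d-2)/(2d-2)}$ |
| $K\ge\sqrt T$ | $\sqrt T$ |

*Let $R_2=T^{2/5}$ and $R_d=\sqrt T$ for $d\ge3$. There is $\delta_d>0$ such that:*

*(a) For $T^{1/(2d+2)}\le K\le\delta_dR_d$, the minimax regret over instances with $\mathbb E[OPT_h]\le K$ is $\tilde\Theta(\Phi(K))$.*

*(b) For each constant $c\ge60$, the minimax value of $\mathbb E[ALG-c\,OPT_h]$ over all instances is $\tilde\Theta(R_d)$ as $T\to\infty$.*

Finally, the $\sqrt T$ term for the doubly-optimistic algorithm is not an artifact of its analysis.

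**Proposition 5.9 (Double optimism).** *Run the algorithm of Xu et al. with ridge parameter $1$ and width parameter at least $C\sqrt{\log T}$, for a sufficiently large $C$. If $P$ is uniform on the unit ball and $W$ is singular, it creates $\Omega(\sqrt T)$ keys in expectation.*

## 6 Discussions

**High Dimensions.** The savings over $\sqrt T$ shrink as $d$ grows, and this is unavoidable. Take $d=\lceil\frac12\log_2T\rceil$, and apply Lemmas A.6 and A.7 with $r=0$, all $m_i=2$, $N=\sqrt T$ and $\tau=1/(4d\sqrt T)$. Two keys then serve every context perfectly. Yet every algorithm pays at least an absolute constant times $\sqrt T/\log^4T$ on one of these instances.

**Remaining Gaps.** Our bounds differ by a factor $\log^2T$ and by constants that can be exponential in $d\log d$. We have not optimized the factor $60$. In the range of Theorem 5.6(b), we do not determine the best loss of an agent that is told $K$ or $\lambda$ in advance. We report no experiments.

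## 7 Conclusion

We determined what an unknown quadratic metric costs in the create-to-reuse problem. The cost comes from directions whose losses are too small to measure cheaply but too large to ignore over $T$ rounds. Tying exploration to the library size balances measuring these directions against covering them, and attains the optimal rate without knowing the spectrum or the optimum.

# Appendix

## A Proof Details

Generate the contexts as $x_t=y_{\pi(t)}$, where $y_1,\dots,y_T$ are i.i.d. and $\pi$ is an independent uniform permutation. Using $y$ alone, choose a set $S^*$ attaining $OPT_o$ and assign each point to a nearest center. This divides the rounds into *clusters*.

Let $p_t$ be the probability with which Algorithm 1 creates in round $t$, so $p_t=0$ in probing rounds. Define
$$a_t=W(x_t,S^*),\qquad \rho_t=\min\{1,W(x_t,S_t)\},\qquad e_t=(\rho_t-p_t)_+,\qquad \bar S=\mathbb E|S_{T+1}|.$$
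The tower rule gives the following fact.

$(*)$ Suppose that membership of $t$ in a set $\mathcal T$ is determined by $y$, $\pi$ and the history before the coin of round $t$. Then the expected number of creations in $\mathcal T$ equals $\mathbb E\sum_{t\in\mathcal T}p_t$.

### A.1 Confidence and Probing

**Lemma A.1 (Confidence).** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which, for all $t$, we have $L_t\le W\le U_t$ and $\sqrt{U_t}$ is a norm. There are always at most $1+\Lambda/\log2$ epochs.*

*Proof.* Theorem 2 of Abbasi-Yadkori et al. (2011) applies to predictable features and conditionally $1$-subGaussian noise. It states that, with probability at least $1-\delta$, for all $t$,
$$\|\Sigma_t^{-1}b_t-\mathrm{Vec}(W)\|_{\Sigma_t}\le\|W\|_F+\sqrt{\log\det\Sigma_t+2\log(1/\delta)}.\tag{4}$$
Since $\|\phi_t\|\le4$, we have $\log\det\Sigma_t\le\Lambda$, which bounds the number of epochs. With $\delta=1/T$, the right side of (4) is at most $\alpha-1$. Each $\mathcal C$ then contains $W$, and also the positive definite matrix $(1-s)W+sI$ for small $s>0$. Thus $\sqrt{U_t}$ is a maximum of seminorms, one of which is a norm. ∎

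**Lemma A.2 (Probing).** *The sum of $U_t(x_t-f_t)$ over probing rounds is at most $|S_{T+1}|/100$. On $\mathcal G$, every other round satisfies*
$$U_t(x_t-f)\le\tfrac32W(x_t-f)+2\Gamma/|S_t|\qquad\text{for all }f\in S_t.\tag{5}$$

*Proof.* After step 1 of round $t$, the eigenvalues of $\bar\Sigma^{-1/2}\Sigma_{t-1}\bar\Sigma^{-1/2}$ are at least $1$ and have product at most $2$. Hence $\Sigma_{t-1}\preceq2\bar\Sigma$. Put $\omega_t=\phi_t^\top\Sigma_{t-1}^{-1}\phi_t\le16$. In a probing round,
$$\big(U_t(x_t-f_t)-L_t(x_t-f_t)\big)^2\le4\alpha^2\phi_t^\top\bar\Sigma^{-1}\phi_t\le8\alpha^2\omega_t\le48\alpha^2\log(1+\omega_t).$$
Since $\sum_t\log(1+\omega_t)=\log\det\Sigma_T\le\Lambda$, these squared widths sum to at most $\Gamma/100$. The first claim now follows from (1).

If (1) fails, put $\gamma=\Gamma/|S_t|$. At $x_t-f$ we have $U_t-L_t\le\sqrt{\gamma U_t}\le U_t/3+3\gamma/4$. So $U_t\le\frac32L_t+\frac98\gamma$, which gives (5). ∎

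On $\mathcal G$, a covering round has $p_t\ge\rho_t$. If it ends in a reuse, then $u_t<1$ and its loss is at most $u_t=p_t$. In a probing round, both $e_t$ and the loss are at most $U_t(x_t-f_t)$. Off $\mathcal G$ we use $e_t\le1$ and $ALG\le4T$. Together with $(*)$, this gives
$$\mathbb E\sum_te_t\le\bar S/100+1,\qquad \mathbb E[ALG]\le2.01\,\bar S+4.\tag{6}$$

### A.2 Distances to the Library

**Lemma A.3 (Meyerson's bound with interruptions).** *For i.i.d. contexts,*
$$\mathbb E\sum_t\rho_t\le12\,\mathbb E[OPT_o]+6\,\mathbb E\sum_te_t.$$
*For a fixed sequence, the same holds with $12$ replaced by $O(\log T)$.*

*Proof.* Condition on $y$. Fix a cluster with $q$ points, and let all sums range over its rounds. Put $A=\sum a_t$. Call a point *good* if $a_t\le3A/q$, and *bad* otherwise. By Markov's inequality, their numbers satisfy $q_b\le q_g/2$.

Let $g_t$ be the minimum of $\min\{1,W(x,S_t)\}$ over all good points $x$. It is nonincreasing in $t$. The triangle inequality through the center gives $\sqrt{\rho_t}\le\sqrt{g_t}+\sqrt{a_t}+\sqrt{3A/q}$. Therefore
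$$\sum\rho_t\le3\sum g_t+12A.\tag{7}$$

In a good round, $g_t\le\rho_t\le p_t+e_t$. After the first creation in a good round, $g_t=0$. Applying $(*)$ to the good rounds up to and including that creation gives
$$\mathbb E\sum_{\text{good}}g_t\le1+\mathbb E\sum e_t.$$

Now list the cluster in arrival order, and form a walk that steps up at bad points and down at good points. Let $Z\ge0$ be its maximum. Since $g_t$ is nonincreasing and lies in $[0,1]$, summation by parts gives $\sum_{\text{bad}}g_t-\sum_{\text{good}}g_t\le Z$. The order is uniform, so the reflection principle gives, for $j\ge1$,
$$\Pr(Z\ge j)=\binom q{q_g+j}\Big/\binom q{q_g}\le(q_b/q_g)^j\le2^{-j}.$$
Thus $\mathbb EZ\le1$ and $\mathbb E\sum g_t\le3+2\,\mathbb E\sum e_t$. By (7), the cluster contributes at most $9+12A+6\,\mathbb E\sum e_t$. Summing over clusters proves the first claim.

For a fixed sequence, rounds with $a_t>1$ have $\rho_t\le a_t$. Group the other rounds by cluster and by the dyadic range of $a_t+1/T$. There are $O(|S^*|\log T)$ groups. By $(*)$, the rounds of a group up to and including its first creation contribute at most $1+\mathbb E\sum e_t$, with the sum taken over the group. After a creation in round $s$ of the group, $\rho_t\le2a_t+2a_s\le6a_t+4/T$. Summing over groups proves the second claim. ∎

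### A.3 A Packing Lemma

**Lemma A.4 (Constrained packing).** *Let $U$ be the square of a norm on $\mathbb R^d$, and suppose $U(v_0)>2W(v_0)$ for some $v_0$. Then there are $r\le d-1$ and a matrix $0\preceq V\preceq W$ of rank at most $r$ such that the following holds for all $\tau,\epsilon>0$. If every difference $v$ of distinct points of a set $F$ satisfies*
$$\tau<U(v)\le\tfrac32W(v)+\epsilon\qquad\text{and}\qquad V(v)\le8\tau,$$
*then $|F|\le C(1+\epsilon/\tau)^{(d-r)/2}$.*

*Proof.* We first construct a $W$-orthogonal decomposition $\mathbb R^d=E\oplus E'$, with $E\neq\{0\}$, such that
$$W\le U/2\ \text{ on }E,\qquad U\le2dW\ \text{ on }E'.\tag{8}$$
By John's theorem (John, 1948), there is a positive definite form $Q$ with $Q\le U\le dQ$. Choose coordinates in which $Q(v)=\sum v_i^2$ and $W(v)=\sum\mu_iv_i^2$.

- If some $\mu_i\le1/2$, let $E$ be spanned by all such coordinates, and $E'$ by the rest.
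- Otherwise $W$ is positive definite and $U\le2dW$ everywhere. Let $E$ be spanned by $v_0$, and let $E'$ be its $W$-orthogonal complement.

In both cases (8) holds. Put $r=\dim E'$. Write $v=w+w'$ with $w\in E$ and $w'\in E'$, and define $V(v)=W(w')$. Since $W(v)=W(w)+W(w')$, we have $V\preceq W$.

Let $|\cdot|=\sqrt U$, and let $v$ be a difference of points of $F$. By (8), $|w'|\le4\sqrt{d\tau}$. Also $U(v)\le\frac34U(w)+12\tau+\epsilon$. Hence
$$|w|\le|v|+|w'|\le\tfrac{\sqrt3}2|w|+\sqrt{12\tau+\epsilon}+4\sqrt{d\tau},$$
so $|w|\le C\sqrt{\tau+\epsilon}$.

Thus a translate of $F$ lies in the sum of a ball of radius $C\sqrt{\tau+\epsilon}$ in $E$ and a ball of radius $4\sqrt{d\tau}$ in $E'$. In a $k$-dimensional normed space, a ball of radius $R$ can be covered by $(1+2R/\varrho)^k$ balls of radius $\varrho$. Cover both balls with $\varrho=\sqrt\tau/4$. This gives $C(1+\epsilon/\tau)^{(d-r)/2}$ product cells of diameter at most $\sqrt\tau$. Each contains at most one point of $F$. ∎

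### A.4 Proof of the Upper Bound (Theorem 5.5)

**Lemma A.5 (Library size).** *Let $K=\mathbb E[OPT_o]$ and $\Psi=\Psi(\lambda,K)$. For i.i.d. or fixed contexts,*
$$\bar S\le2\,\mathbb E\sum_t\rho_t+K+R,\qquad R=\min\big\{C\Psi\log^2T,\ 2\sqrt{2\Gamma T}+2\big\}.$$

*Proof.* Fix $M\ge1$ and put $\epsilon=2\Gamma/M$. At most $M+1$ creations occur while $|S_t|<M$. Call a covering round *late* if $|S_t|\ge M$.

On $\mathcal G$, (5) gives $p_t\le2\rho_t+\epsilon$ in late rounds. By $(*)$,
$$\bar S\le2\,\mathbb E\sum\rho_t+M+T\epsilon+2.$$
Taking $M=\sqrt{2\Gamma T}$ gives the second entry of $R$. Since $\sqrt\Gamma=O(\log T)$, it also gives the first entry when $\Psi=\sqrt T$.

Assume from now on that $\Psi=\max_r\psi_r<\sqrt T$. Take $M=\sqrt{2\Gamma}\,\Psi$ and $\tau=M/T$. Define $n$ and $\ell_i$ by (2) with $B=\Psi$. Then
$$\epsilon/\tau=n^2\ge1,\qquad \sqrt{\lambda_i/\tau}\le\ell_i,\qquad \tau\ge1/T.$$
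Divide the late rounds into three classes.

1. Rounds with $U_t\le2W$ everywhere. Here $p_t\le2\rho_t$.
2. Other rounds with $u_t\le\max\{\tau,a_t\}$. Here $p_t\le\tau+a_t$.
3. All remaining late rounds.

By $(*)$, the first two classes contain at most $2\,\mathbb E\sum\rho_t+M+K$ creations in expectation. We bound the third class on each outcome in $\mathcal G$.

Fix an epoch containing a round of the third class. Throughout it, $U_t$ is one function $U$, which satisfies the hypothesis of Lemma A.4. Take $r$ and $V$ from that lemma. Let $F$ be the set of keys created in third-class rounds of this epoch. If $x_s,x_t\in F$ and $s<t$, then $x_s\in S_t$. So (5) gives
$$\tau<u_t\le U(x_t-x_s)\le\tfrac32W(x_t-x_s)+\epsilon.\tag{9}$$
We count $F$ in two ways.

*Counting by the optimum.* Partition $F$ by cluster and by the range $u_t\in(\tau',2\tau']$, where $\tau'=2^j\tau$ and $j\ge0$. Since $u_t\le4$, there are $O(|S^*|\log T)$ parts. Within a part, $a_t<u_t\le2\tau'$, so
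$$V(x_t-x_s)\le W(x_t-x_s)\le2a_t+2a_s\le8\tau'.$$
By (9), Lemma A.4 applies to each part at scale $\tau'$. Hence $|F|\le C|S^*|\,n^{d-r}\log T$.

*Counting by the spectrum.* Write $V(v)=\sum_{i\le r}(\zeta_i^\top v)^2$, with orthogonal $\zeta_i$ in order of decreasing length. Since $V\preceq W$, we have $\|\zeta_i\|^2\le\lambda_i$. Cut the range of each $\zeta_i^\top x$ into intervals of length $\sqrt{\tau/d}$. This divides the unit ball into at most $C\prod_{i\le r}(1+\ell_i)$ cells, and within each cell $V(x-x')\le\tau$. Lemma A.4 gives $|F|\le C\,n^{d-r}\prod_{i\le r}(1+\ell_i)$.

If exactly $k$ of $\ell_1,\dots,\ell_r$ are at least $1$, then $\prod_{i\le r}(1+\ell_i)\le2^r\ell_1\cdots\ell_k$ and $n^{d-r}\le n^{d-k}$. The two counts therefore give
$$|F|\le C\log T\sum_{k=0}^{d-1}\min\{|S^*|,\ell_1\cdots\ell_k\}\,n^{d-k}.$$
The right side does not depend on the epoch. By concavity and $\mathbb E|S^*|\le K$, the $k$-th summand has expectation at most $H_k(\Psi)$. This is at most $\Psi$ by (3). There are $O(\log T)$ epochs, and the complement of $\mathcal G$ contributes at most $1$. So the third class contains $O(\Psi\log^2T)$ creations in expectation. Since $M=O(\Psi\log T)$, the lemma follows. ∎

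Combining Lemmas A.3 and A.5 with (6) gives
$$\bar S\le25K+0.12\,\bar S+12+R.$$
Since $2.01\cdot25/0.88<60$, the second part of (6) yields $\mathbb E[ALG]\le60K+3R+32$. Also, $\sqrt\Gamma$ is at most an absolute constant times $d^2\log T$. For a fixed sequence, use the second claim of Lemma A.3 instead. This proves Theorem 5.5. ∎

### A.5 Proof of the Lower Bound (Theorem 5.6)

A probe may be free under the true matrix, so a cost bound under one hypothesis does not limit the information collected. We therefore stop the process once the decisions have become expensive under *some* hypothesis.

**Lemma A.6 (Cover or test).** *Let $W_0,\dots,W_{J-1}$ satisfy Assumption 3.1, and let $\mathbb E_j$ denote expectation under $(P,W_j)$. Let $0<N\le T$ and $\tau,\eta>0$. Suppose that, for all $f,f'$ in the support of $P$,*

*(i) $\Pr_{x\sim P}\big(\max_jW_j(x-f)<\tau\big)\le1/N$;*

*(ii) $\big|\sqrt{W_j(f'-f)}-\sqrt{W_0(f'-f)}\big|\le\sqrt\eta$ for every $j$.*

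*Then every algorithm satisfies*
$$\mathbb E_0|S_{T+1}|>\frac N8\qquad\text{or}\qquad\max_j\mathbb E_j[ALG]\ge\frac{\min\{T\tau,1/\eta\}}{128J^3}.$$

*Proof.* Assume $\mathbb E_0|S_{T+1}|\le N/8$, and put $b=\min\{T\tau,1/\eta\}/(32J^2)$. We must show that $\max_j\mathbb E_j[ALG]\ge b/(4J)$. Since $ALG\ge1$, we may assume $b\ge4$.

Let $D_j(t)$ be the sum of $W_j(x_s-f_s)$ over reuse rounds $s\le t$. It is a function of the observed history. Let $\nu$ be the first time at which $\max_jD_j(t)\ge b$, or $T$ if there is none. Increments are at most $4$, so $D_j(\nu)\le2b$ for all $j$.

Call a round *easy* if it creates, or if $\max_jW_j(x_t-f)<\tau$ for some $f\in S_t$. By (i) and the independence of $x_t$ from $S_t$, the expected number of easy rounds under $W_0$ is at most $N/8+T/8\le T/4$. So, with probability at least $1/2$, at least $T/2$ rounds are not easy. In that case $\max_jD_j(T)\ge T\tau/(2J)\ge b$. Hence some $j$ satisfies
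$$\Pr\nolimits_0(D_j(\nu)\ge b)\ge\frac1{2J}.$$

By (ii), $(W_j(v)-W_0(v))^2\le2\eta\,(W_j(v)+W_0(v))$ for every difference $v$ that can occur. The chain rule bounds the relative entropy between the two laws of the history up to time $\nu$:
$$\mathrm{KL}=\frac12\,\mathbb E_0\sum_{\substack{t\le\nu\\ \text{reuse}}}\big(W_j(x_t-f_t)-W_0(x_t-f_t)\big)^2\le\eta\,\mathbb E_0[D_j(\nu)+D_0(\nu)]\le4\eta b\le\frac1{8J^2}.$$
By Pinsker's inequality, their total variation distance is at most $1/(4J)$. Thus $\Pr_j(D_j(\nu)\ge b)\ge1/(4J)$. Under $W_j$ we have $ALG\ge D_j(\nu)$, which completes the proof. ∎

We next need hypotheses that are hard to distinguish and that *each* admit a small library. Integer shears of a grid have both properties.

**Lemma A.7 (Sheared grids).** *Let $0\le r<d$ and $\tau>0$, and let $m_1\ge\dots\ge m_r\ge m_{r+1}=\dots=m_d\ge1$ be integers. There are a distribution $P$ on the unit ball and at most $d+1$ positive semidefinite matrices satisfying (i) for every $N\le m_1\cdots m_d$, and (ii) with $\eta=\tau m_d^2$. Moreover:*

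- *If $r\ge1$, each matrix has rank $r$, has $i$-th eigenvalue at most $2d\tau m_i^2$, and has $OPT_h\le2m_1\cdots m_r$.*
- *If $r=0$, then $W_0=0$, and the other matrices have rank one and norm $d\tau m_d^2$. All have $OPT_h\le m_d$.*

*Proof.* Use the coordinates $z_i=\sqrt d\,m_iv_i$, and let $P$ be uniform on the points with $z_i\in\{1,\dots,m_i\}$ for all $i$. We index the matrices by $0$ and by $j>r$. For $r\ge1$, define
$$W_0(v)=\tau\sum_{i\le r}z_i^2,\qquad W_j(v)=\tau\Big((z_1+z_j)^2+\sum_{2\le i\le r}z_i^2\Big).$$
For $r=0$, define $W_0=0$ and $W_j(v)=\tau z_j^2$.

Let $z$ be a nonzero integer vector. If one of its first $r$ entries is nonzero, then $W_0\ge\tau$. Otherwise $W_j=\tau z_j^2\ge\tau$ for some $j>r$. This gives (i). The triangle inequality gives $|\sqrt{W_j}-\sqrt{W_0}|\le\sqrt\tau|z_j|$, and hence (ii).

Each matrix is a sum of squares of mutually orthogonal linear forms, so its nonzero eigenvalues are their squared lengths. This gives the spectral claims. On the grid, these forms jointly take at most $2m_1\cdots m_r$ values, or at most $m_d$ values when $r=0$. Creating at the first occurrence of each value incurs no mismatch loss. This bounds $OPT_h$. ∎

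**Part (a).** Let $K'=\max\{1,K/2\}$ and $B=\Psi(\lambda,K')\ge\Psi(\lambda,K)/2$. Use (2) and (3) with $K'$ in place of $K$, and note that $n\ge1$. Let $r$ be the least index with $B\le\psi_r$. Set $\tau=B/(2dT)$, and $m_i=\lfloor n\rfloor$ for $i>r$.

*Case $r=0$.* Here $B=\psi_0=n^d$ and $n=T^{1/(2d+2)}$. By the two hypotheses of (a), Lemma A.7 gives $OPT_h\le n\le K$, and norms at most $d\tau n^2=1/(2B)\le\lambda_1$.

*Case $r\ge1$.* By (3), $H_{r-1}(B)<B\le H_r(B)$. With $h=\ell_1\cdots\ell_{r-1}$, this implies
$$n\min\{K',h\}<\min\{K',h\ell_r\}.$$
Since $n\ge1$, we must have $0<h<K'$, and then $\ell_r':=\min\{\ell_r,K'/h\}>n$. In particular $h\ge1$, so $K'>1$ and $K'=K/2$. Set $m_i=\lfloor\ell_i\rfloor$ for $i<r$ and $m_r=\lfloor\ell'_r\rfloor$. These integers are ordered as Lemma A.7 requires. The lemma gives $OPT_h\le2h\ell'_r\le K$, and $i$-th eigenvalue at most $2d\tau\ell_i^2=\lambda_i$ for $i\le r$. The other eigenvalues vanish.

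In both cases $m_1\cdots m_d\ge2^{-d}H_r(B)\ge2^{-d}B$. Also $T\tau=B/(2d)$ and $\eta\le\tau n^2=1/(2dB)$. Apply Lemma A.6 with $N=2^{-d}B$. Either alternative gives expected loss $\Omega(B)$.

**Part (b).** At $B=\psi_0$ we have $n=T^{1/(2d+2)}$ and $n^d=B$. If a hypothesis of (a) fails, then either $K\le n$ or all $\ell_i\le n$. In both cases $H_r(B)\le B$ for every $r$, so $\Psi=\psi_0$ by (3).

Now put $B=\psi_0/\gamma$, and use Lemma A.7 with $r=0$ and
$$m_i=m=\lceil(8B)^{1/d}\rceil\le6B^{1/d},\qquad \tau=\frac1{6dm\sqrt T}.$$
The matrices have norm at most $m/(6\sqrt T)\le1$, and $OPT_h\le m\le6T^{1/(2d+2)}$. Take $N=8B$, which is at most both $m^d$ and $T$. The assumed guarantee at $W_0=0$ excludes the first alternative of Lemma A.6. The second gives expected loss $\Omega(\sqrt T/m)=\Omega(\gamma^{1/d}\psi_0)$. ∎

### A.6 Proof of Theorem 5.7

Divide $[-1,1]$ into $m=\lceil T^{1/3}\rceil$ equal intervals, and create whenever $\theta^\top x_t$ enters an interval for the first time. This costs at most $m+4T/m^2\le6T^{1/3}$. Since $\lambda_2=0$, we have $\psi_r=0$ for $r\ge2$, so $\Psi\le T^{d/(2d+1)}$. Theorem 5.5 gives the upper bound.

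For the lower bound, let the density be at most $D\ge1$. Put $B=T^{d/(2d+1)}$, $\tau=B/T$ and $\delta=B^{-1/2}$. With $\mathbf e_i$ the standard basis vectors, let $W_j=\theta_j\theta_j^\top$, where
$$\theta_0=\mathbf e_1,\qquad \theta_j=\sqrt{1-\delta^2}\,\mathbf e_1+\delta\,\mathbf e_{j+1}\quad(1\le j<d).$$
These $d$ unit vectors have determinant $\delta^{d-1}$. So the set $\{v:\max_jW_j(v)<\tau\}$ has volume $2^d\tau^{d/2}\delta^{-(d-1)}=2^d/B$. Thus (i) holds with $N=B/(2^dD)$. Since $\|\theta_j-\theta_0\|^2\le2\delta^2$, (ii) holds with $\eta=8/B$. Lemma A.6 gives expected loss $\Omega(B)$ for some $j$. As $d/(2d+1)\ge2/5$, subtracting $6T^{1/3}$ leaves $\Omega(B)$ for large $T$. ∎

### A.7 Proof of Corollary 5.8

The first entry of $\psi_r$ equals $\sqrt T\,(K/\sqrt T)^{1/(d-r+1)}$. It is nonincreasing in $r$ when $K\le\sqrt T$, and is at least $\sqrt T$ otherwise. For $\lambda=(1,\dots,1)$ and $r\ge2$, the second entry is at least $\sqrt T$. Hence $\Phi$ is the maximum of
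$$T^{\frac d{2d+2}},\qquad \min\big\{K^{\frac1d}T^{\frac{d-1}{2d}},\,T^{\frac d{2d+1}}\big\},\qquad \min\big\{K^{\frac1{d-1}}T^{\frac{d-2}{2d-2}},\,\sqrt T\big\},$$
where the last term is absent for $d=2$. Comparing these terms gives the table, and shows that $\Phi\le R_d$.

If $K\le\delta R_d$ with $\delta\le1$, then $\Phi(K)\ge K/\sqrt\delta$. This follows from the second term when $d=2$, and from the third when $d\ge3$. For small $\delta_d$, Theorems 5.5 and 5.6(a) now give (a).

For (b), the upper bound follows from Theorem 5.5 and $\Phi\le R_d$. For the lower bound, take $K=\delta R_d$ and $T$ large. Theorem 5.6(a) gives an instance with $\mathbb E[ALG-c\,OPT_h]\ge(c'\sqrt\delta-c\delta)R_d$, where $c'>0$ depends only on $d$. Choose $\delta$ small in terms of $c$ and $d$. ∎

### A.8 Proof of Proposition 5.9

The algorithm of Xu et al. starts with the all-ones key. With width parameter $\alpha'$, it computes
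$$\bar d_t(f)=\phi(x_t-f)^\top\Sigma_{t-1}^{-1}b_{t-1},\qquad \Delta_t(f)=\alpha'\,\|\phi(x_t-f)\|_{\Sigma_{t-1}^{-1}}.$$
It selects $f_t$ minimizing $\bar d_t-\Delta_t$, and creates with probability $\min\{1,\bar d_t(f_t)+\Delta_t(f_t)\}$.

All features have norm at most $4d$. So, for large $C$, (4) shows that with probability at least $1/2$ the history before round $t$ ensures
$$|\bar d_t(f)-W(x_t-f)|\le\Delta_t(f)/2$$
for every $f$ and every value of $x_t$. Condition on such a history.

Let $f^*$ be the oldest key minimizing $W(x_t-f)$. The choice of $f_t$ gives
$$W(x_t-f_t)-\tfrac32\Delta_t(f_t)\le W(x_t-f^*)-\tfrac12\Delta_t(f^*),$$
so $\Delta_t(f_t)\ge\Delta_t(f^*)/3$. Consequently,
$$\bar d_t(f_t)+\Delta_t(f_t)\ge\frac{\Delta_t(f^*)}6\ge\frac{\alpha'\|x_t-f^*\|^2}{6\sqrt{1+16d^2T}}.$$

Take a unit vector $v\in\ker W$. The key $f^*$ depends on $x_t$ only through its projection onto $v^\perp$. Given that projection, $v^\top x_t$ is uniform on an interval, and this interval has length at least $1$ with probability at least $2^{-d}$. Hence $\|x_t-f^*\|\ge1/4$ with probability at least $2^{-d-1}$. Each round therefore creates with probability $\Omega(1/\sqrt T)$. Summing over $t$ proves the proposition. ∎
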